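# A short proof that marginal dependencies identify multivariate differential expression under composition and weak transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A gene is multivariate differentially expressed (MDE) if it depends on the class variable given some set of other genes. Nilsson, Peña, Björkegren and Tegnér proved that, for strictly positive distributions satisfying composition and weak transitivity (PCWT), the MDE genes are exactly those joined to the class variable by a chain of marginal dependencies. Earlier proofs rest on an induction that carries a conditional dependence along a specially chosen path.

**Results:** We replace this induction with a short argument about a single pair of genes. Under composition and weak transitivity, any gene that is marginally dependent on a non-MDE gene is itself non-MDE. The proof chooses one maximal independent set and applies five elementary rules in turn. The full theorem follows, and positivity is not used.

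**Conclusion:** For PCWT distributions, the characterization of the MDE genes can be proved directly from the rules of conditional independence, without shortest paths or any graphical separation theorem.

## Background

Deciding whether a gene carries information about a biological condition appears to require one test for every set of other genes. The main theorem of Nilsson et al. [1] shows that, for PCWT distributions, tests of pairwise marginal independence suffice. This theorem is the basis of their Recursive Independence Test (RIT). One half of it, that genes not chained to the class variable are irrelevant, follows quickly from composition. The work lies in showing that every chained gene is relevant.

There are three earlier approaches to this half. Peña et al. [2, Theorems 2 and 3] pass to the minimal undirected independence map and eliminate the nodes of a shortest path one at a time. At each step they maintain the dependencies and independencies among the remaining nodes. Nilsson et al. [3] work with a shortest chain of marginal dependencies. They show by induction on its length that its ends are dependent given its interior. Peña [4, Theorem 5.1] proves a more general criterion by induction over a unique path, using the global Markov property of covariance graphs. The argument of [3] is the simplest earlier one known to us. (We describe it from memory, and have not compared it with the supplement of [1].)

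All three approaches prove more than is needed, since they name a conditioning set that exposes each relevant gene. In this paper we work instead with irrelevance, which gives an independence for *every* conditioning set. We are then free to choose that set, and one maximal choice shows that irrelevance passes from a gene to its neighbors. This statement is a special case of the transitivity of relevance studied by Geiger and Heckerman [5], who established that property for regular Gaussian and strictly positive binary distributions. The theorem and its easier half are due to the earlier authors. Our contribution is the proof of Lemma 1 below.

### Theoretical background

Let $X=\{X_1,\dots,X_n\}$ be the genes and $Y$ the class variable. No restriction is placed on their ranges. We write $A\perp B\mid S$ for conditional independence, omit $S$ when it is empty, and identify a variable with the set containing it.

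Following [1,6], the set of MDE genes is

$$M=\{a\in X:\ Y\not\perp a\mid T\ \text{ for some } T\subseteq X\setminus a\}.$$

A gene outside $M$ is called *irrelevant*. A *chain* to a gene $a$ is a sequence of distinct variables $Z_1=Y,Z_2,\dots,Z_m=a$ with $Z_i\not\perp Z_{i+1}$ for $1\le i<m$. We let $\hat M$ denote the set of genes to which there is a chain.

Below, $A,B,C,S$ are pairwise disjoint subsets of $X\cup Y$, and $u$ is a single variable outside $A\cup B\cup S$. For every distribution, independence is symmetric, $A\perp\emptyset\mid S$ holds, and the following rules are valid [7].

- **Decomposition:** $A\perp B\cup C\mid S$ implies $A\perp B\mid S$.
- **Weak union:** $A\perp B\cup C\mid S$ implies $A\perp B\mid S\cup C$.
- **Contraction:** $A\perp B\mid S$ and $A\perp C\mid S\cup B$ imply $A\perp B\cup C\mid S$.

A distribution is *PCWT* if it is strictly positive and also satisfies the next two rules [1,2].

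- **Composition:** $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$.
- **Weak transitivity:** $A\perp B\mid S$ and $A\perp B\mid S\cup u$ imply $A\perp u\mid S$ or $B\perp u\mid S$.

We use symmetry without mention.

## Results

### Propagation of irrelevance

For an irrelevant gene $a$, weak transitivity says that, given any set of other genes, each remaining gene is independent of $Y$ or of $a$. We choose the set so that the second alternative cannot occur.

**Lemma 1** *Assume composition and weak transitivity, and let $a,b$ be distinct genes with $a\not\perp b$. If $a$ is irrelevant, then so is $b$.*

*Proof.* Fix $T\subseteq X\setminus b$ and put $W=T\cup b$. Let $S$ be a maximal subset of $W\setminus a$ with $a\perp S$. Since $a\not\perp b$, decomposition gives $b\notin S$. We claim that

$$Y\perp u\mid S\qquad\text{for every } u\in W\setminus S. \tag{1}$$

If $u=a$, this holds by irrelevance. Otherwise, irrelevance gives $Y\perp a\mid S$ and $Y\perp a\mid S\cup u$. By weak transitivity, $Y\perp u\mid S$ or $a\perp u\mid S$. The latter would give $a\perp S\cup u$ by contraction, contrary to maximality. This proves (1).

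Composition turns (1) into $Y\perp W\setminus S\mid S$. As $b\in W\setminus S$, weak union gives $Y\perp b\mid T$. ∎

### Consistency of the RIT algorithm

We can now prove Theorem 1 of [1].

**Theorem 1** *For any distribution satisfying composition and weak transitivity, and in particular for any PCWT distribution, $M=\hat M$.*

*Proof.* The first gene of a chain is dependent on $Y$, so it lies in $M$. By Lemma 1, an irrelevant gene cannot follow a gene of $M$ in a chain. Hence $\hat M\subseteq M$.

For the converse we follow [2]. Put $D=X\setminus\hat M$. By the definition of $\hat M$, each member of $Y\cup\hat M$ is independent of each member of $D$. Composition on both sides gives $Y\cup\hat M\perp D$. For $a\in D$ and $T\subseteq X\setminus a$, decomposition gives

$$Y\cup(T\cap\hat M)\ \perp\ a\cup(T\cap D),$$

and weak union on both sides gives $Y\perp a\mid T$. Hence $M\subseteq\hat M$. ∎

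RIT returns $\hat M$ whenever all of its finitely many tests are correct. Under the hypotheses of Theorem 1, it therefore returns $M$ with probability tending to one, provided that the error probability of each test tends to zero.

### Recovering a conditioning set

The proof above never constructs a set that exposes a given MDE gene. Nevertheless, the explicit set supplied by the inductive proofs [3,4] follows from the theorem itself.

**Corollary 1** *Assume composition and weak transitivity. If $Y,Z_2,\dots,Z_m$ is a shortest chain to $Z_m$, then $Y\not\perp Z_m\mid\{Z_2,\dots,Z_{m-1}\}$.*

The proof is in the Additional material. Neither the corollary nor that material is needed for Theorem 1.

## Discussion

The simplification lies in the inclusion $\hat M\subseteq M$. A path argument must select a path without shortcuts and extract the independencies between its non-consecutive members. It must then formulate a stronger statement about conditioning sets and carry it through an induction. Lemma 1 has none of these steps. It concerns one marginal dependence, and each of the five rules enters at exactly one point of its proof. The only iteration left is routine: composition is applied to a finite list, and the lemma is applied to successive links of an arbitrary chain.

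The last step of the lemma uses composition to combine independencies of single genes given a common set. This device is familiar from correctness proofs for Markov boundary algorithms [8]. In those proofs the set is grown until it shields the target $Y$. Here it is grown subject to remaining independent of the irrelevant gene $a$, and weak transitivity shows that it then shields $Y$ from the rest of $W$.

The proof in [2] obtains $\hat M\subseteq M$ from positivity and weak transitivity, whereas ours uses composition and weak transitivity. Both pairs of assumptions hold in the PCWT class. The present method also covers the first pair: one replaces the maximal set by a minimal one, as shown in the Additional material.

## Conclusion

Under composition and weak transitivity, no marginal dependence joins an MDE gene to an irrelevant gene. This fact has a direct proof from one maximal independent set. Together with the standard converse, it gives the theorem of Nilsson et al. for the entire PCWT class.

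## Additional material

### Proof of Corollary 1

Both assumptions remain valid when genes are discarded. Theorem 1, applied to the genes $Z_2,\dots,Z_m$, gives a set $T\subseteq\{Z_2,\dots,Z_{m-1}\}$ with $Y\not\perp Z_m\mid T$. Applied to the genes $T\cup Z_m$, it then gives a chain to $Z_m$ with at most $|T|+2$ members. The original chain was shortest, so $|T|\ge m-2$ and $T=\{Z_2,\dots,Z_{m-1}\}$. ∎

### Lemma 1 with positivity in place of composition

Strictly positive distributions satisfy *intersection* [7]: $A\perp B\mid S\cup C$ and $A\perp C\mid S\cup B$ imply $A\perp B\cup C\mid S$.

**Lemma 2** *Assume intersection and weak transitivity. If $a$ is irrelevant and $b\in M$, then $a\perp b$.*

*Proof.* Choose $T\subseteq X\setminus b$ with $Y\not\perp b\mid T$, and put $W=T\cup b$. Let $S$ be a minimal subset of $W$ with $Y\perp W\setminus S\mid S$. Then $b\in S$, since otherwise weak union would give $Y\perp b\mid T$.

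By contraction and minimality, $Y\not\perp u\mid S\setminus u$ for every $u\in S$. In particular $a\notin S$. For each $u\in S$, weak transitivity applied to $Y\perp a\mid S\setminus u$ and $Y\perp a\mid S$ therefore gives $a\perp u\mid S\setminus u$. Repeated intersection yields $a\perp S$, and decomposition yields $a\perp b$. ∎
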